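# A Quasi-Newton Method for the Inverse Eigenvalue Problem for Membranes with Singular Mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sequences are the complete Dirichlet spectrum of $-\Delta u=\lambda\rho u$ on a given bounded plane domain, when the mass $\rho$ may be a measure. A bound $1/\lambda_k\ge\gamma/k$ with $\gamma>0$ is known to be necessary. We prove that a positive, strictly increasing, unbounded sequence is such a spectrum whenever it, or one of its subsequences, satisfies $1/\lambda_k-1/\lambda_{k+1}\ge\gamma/k^2$. The mass is singular and is the limit of a superlinearly convergent quasi-Newton method. We also prove that the growth condition alone is not sufficient: on a fixed domain, a Baire-generic increasing sequence with $k/4\le\lambda_k\le k$ is not a spectrum.

## 1 Introduction

Let $\Omega$ be a bounded domain in $\mathbb R^2$, and give $H=H_0^1(\Omega)$ the inner product $\langle u,v\rangle=\int\nabla u\cdot\nabla v$. We call a nonzero positive Radon measure $\rho$ on $\Omega$ a *mass* if

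$$\langle A(\rho)u,v\rangle=\int uv\,d\rho,\qquad u,v\in C_c^\infty(\Omega),\tag{1}$$

defines a compact operator on $H$. The reciprocals $\lambda_1(\rho)\le\lambda_2(\rho)\le\cdots$ of its nonzero eigenvalues form the spectrum of the membrane $-\Delta u=\lambda\rho u$. Given $0<\lambda_1^*<\lambda_2^*<\cdots$ tending to infinity, we seek a mass with

$$\lambda_k(\rho)=\lambda_k^*,\qquad k=1,2,\dots\tag{2}$$

Since $A(\rho)$ is linear in $\rho$, this is the inverse eigenvalue problem for $A(c)=\sum c_jA_j$ with infinitely many parameters and eigenvalues. For $n\times n$ matrices, Friedland, Nocedal and Overton [11] combined Newton's method with inverse iteration. Chan, Xu and Zhou [5] proved that this method converges quadratically although its approximate eigenvectors are not orthogonal. Their radius of convergence is smaller than the least eigenvalue gap divided by $n$, so it gives no information about (2).

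For strings, Krein's theory answers the question. Every positive, strictly increasing sequence with $\sum1/\lambda_k^*<\infty$ is the spectrum of a string whose mass is a measure, however its terms cluster; see [10].

In two dimensions, Colin de Verdière [7] prescribed finitely many eigenvalues by varying the metric or the domain. Knobel and McLaughlin [13] matched finitely many by a small potential on a rectangle. Constructions that also prescribe an essential spectrum are surveyed in [3]. We know of no general existence theorem for (2).

There is a known necessary condition, Korevaar's bound

$$\lambda_k(\rho)=O(k).\tag{3}$$

Indeed, for a nonzero finite measure without atoms on a closed disc, there are $(k+1)$-dimensional spaces of smooth functions with Rayleigh quotient $O(k)$ [14, Theorem A$_k$]. To get (3), take a disc of positive mass in $\Omega$ and extend the functions of mean zero to $H$.

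We show that (2) is solvable, by a singular measure, if the numbers $1/\lambda_k^*$ have a subsequence $\nu_1>\nu_2>\cdots$ with

$$\nu_k-\nu_l\ge\frac{\gamma}{k}\Big(1-\frac kl\Big)^{\tau},\qquad 1\le k<l,\tag{4}$$

for some $\gamma>0$ and $\tau\ge1$. The other terms may cluster arbitrarily. For $\tau=1$, (4) follows from $\nu_k-\nu_{k+1}\ge\gamma/k^2$, which is the differenced form of (3). We also show that (3) itself is not sufficient. Thus clustering can obstruct solvability for membranes, in contrast with strings.

Section 2 describes the method and §3 states the results. Two preliminary lemmas are proved in §4, and convergence is proved by induction in §5. We construct the membrane in §6, treat clustered data in §7, and close with remarks in §8.

## 2 The Algorithm

Let $\mathcal I$ be a finite or countable set. Let $\mu=(\mu_a)_{a\in\mathcal I}$ be a bounded real vector of prescribed eigenvalues, and put $\Lambda=\operatorname{diag}(\mu)$. Suppose that $D$ is a positive symmetric function on $\mathcal I\times\mathcal I$ with

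$$D(a,b)\le\max\{D(a,e),D(e,b)\},\qquad w_a\equiv D(a,a)\le1,\tag{5}$$

for all $a,b,e$. Denote the larger and the smaller of $w_a,w_b$ by $\overline w_{ab}$ and $\underline w_{ab}$, and set

$$U_{ab}=D(a,b)/\overline w_{ab},\qquad V_{ab}=\overline w_{ab}/\underline w_{ab}.$$

Taking $b=a$ in (5) shows that $U_{ab}\ge1$ for all pairs. In place of a least gap, we assume

$$|\mu_a-\mu_b|\ge\overline w_{ab}\,U_{ab}^{-\tau},\qquad a\ne b.\tag{6}$$

For a matrix $X$, let $N(X)$ be the supremum of its absolute row and column sums. It bounds the operator norm on $\ell^2(\mathcal I)$. Fix $S>\tau$, put $\omega_s(a,b)=U_{ab}^sV_{ab}^S$, and define for $s=0$ and $s=S$

$$\|X\|_s=N\big([\omega_s(a,b)V_{ab}X_{ab}]\big),\qquad |E|_s=N\big([\omega_s(a,b)E_{ab}/\underline w_{ab}]\big).$$

For vectors we use $|d|=\sup_a|d_a|/w_a$. We consider families

$$A(c)=\operatorname{diag}(c)+W(c),\qquad c\in\mathcal B=\{c\in\mathbb C^{\mathcal I}:|c-\mu|<1/4\},\tag{7}$$

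where $W$ is holomorphic, is real symmetric for real $c$, and satisfies

$$|W(c)|_S\le\epsilon,\qquad c\in\mathcal B.\tag{8}$$

For maps that are bounded in these norms, or in a supremum norm, holomorphy can be checked entry by entry on complex lines.

Let $q=2S/(S+\tau)$ and $1<p<q$. Put $\epsilon_k=\epsilon^{p^k}$ and $\theta_k=\epsilon_k^{-2/(S+\tau)}$.

**The Method**

Start from $c^0=\mu$ and $Q_0=I$. For $k=0,1,\dots$:

(i) Form the residual $E_k=Q_k^{-1}A(c^k)Q_k-\Lambda$.

(ii) Define $J_kd$ as the diagonal of $Q_k^{-1}(A'(c^k)d)Q_k$. Solve $J_kd^k=-\operatorname{diag}E_k$ and set $c^{k+1}=c^k+d^k$.

(iii) Form $F_k=E_k+Q_k^{-1}(A'(c^k)d^k)Q_k$, which has zero diagonal.

(iv) Set $[X_k]_{ab}=[F_k]_{ab}/(\mu_b-\mu_a)$ if $a\ne b$ and $U_{ab}\le\theta_k$. Set the other entries to zero.

(v) Set $Q_{k+1}=Q_k(I+X_k)$.

Column $b$ of $I+X_k$ is a truncated first-order approximation to one inverse power step for $\Lambda+F_k$ with shift $\mu_b$. As in [5], and in the related method of Aishima [1], the columns of $Q_k$ need not be orthogonal.

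## 3 The Convergence Rate and Solvability

Our first theorem does not involve the number of eigenvalues or their least gap.

**Theorem 1** *Let $S>\tau\ge1$ and $1<p<2S/(S+\tau)$. There is $\epsilon_*>0$, depending only on $S,\tau,p$, such that if (5)–(8) hold with $0<\epsilon\le\epsilon_*$, then the method is well defined and converges to a real vector $c^*$, with*

$$|c^k-c^*|\le4\epsilon^{p^k}.$$

*The operator $A(c^*)$ has a complete orthogonal system of eigenvectors in $\ell^2(\mathcal I)$, with eigenvalues $\mu_a$, $a\in\mathcal I$.*

The proof in [5] bounds every divisor $|\mu_a-\mu_b|$ by one gap. Step (iv) instead admits a small divisor only when the residual is small enough to absorb it. This is the Nash–Moser device. Related iterations were used for additive inverse problems on $\mathbb Z^d$ by Craig [8], Pöschel [17] and Shi [18]. Theorem 1 adapts their approach to graded families that depend nonlinearly on $c$, as our main result requires.

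**Theorem 2** *Let $0<\lambda_1^*<\lambda_2^*<\cdots$ tend to infinity, and suppose that the reciprocals have a subsequence satisfying (4). Then every bounded plane domain $\Omega$ carries a mass $\rho$ with $\lambda_k(\rho)=\lambda_k^*$ for all $k$. It can be chosen with arbitrarily small total mass and with support in any given line segment in $\Omega$.*

If the $\lambda_k^*$ have a subsequence that is $O(k)$ and has gaps bounded below, then (4) holds with $\tau=1$. In particular, *every positive, strictly increasing, unbounded sequence with bounded gaps is the spectrum of a membrane of any given shape.* We also obtain an exact description of the closure of the set of spectra.

**Corollary 1** *Let $0<\lambda_1\le\lambda_2\le\cdots$ tend to infinity. Then*

$$\inf_\rho\ \sup_k\Big|\log\frac{\lambda_k(\rho)}{\lambda_k}\Big|=0,$$

*where $\rho$ ranges over the masses on $\Omega$, if and only if $\lambda_k=O(k)$.*

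**Proof:** Necessity follows from (3). If $\lambda_k\le Ck$ and $\delta>0$, put $1/\lambda_k^*=1/\lambda_k+\delta/(Ck)$. These reciprocals satisfy (4) with $\tau=1$, and $1\le\lambda_k/\lambda_k^*\le1+\delta$. □

The infimum need not be attained, even for distinct data. Let $\mathcal X$ be the set of nondecreasing sequences with $k/4\le\lambda_k\le k$. It is a compact metrizable space under termwise convergence.

**Theorem 3** *Fix a bounded plane domain $\Omega$. The elements of $\mathcal X$ that are spectra of masses on $\Omega$ form a dense set of the first category. In particular, there are strictly increasing sequences in $\mathcal X$ for which (2) has no solution.*

We use some standard potential theory; see [12]. A mass vanishes on sets of zero capacity, and Sobolev functions are taken quasi-continuous. Let $G$ be the Green function of $\Omega$, and let $G_\rho$ be the integral operator with kernel $G$ on $L^2(\rho)$. Then $\rho\neq0$ is a mass exactly when $G_\rho$ is compact. In that case $A(\rho)=\iota^*\iota$ and $G_\rho=\iota\iota^*$, where $\iota:H\to L^2(\rho)$ is the natural map. Hence the two operators have the same nonzero eigenvalues.

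To prove Theorem 2, we will place $\rho$ on Cantor sets chosen so that the matrix of $G_\rho$ in a Haar basis has the form (7). Below, $C$ denotes absolute constants that may change from line to line.

## 4 Preliminary Lemmas

We first show that the stronger norm enters products only linearly.

**Lemma 1** *We have*

$$\|XY\|_0\le\|X\|_0\|Y\|_0,\qquad\|XY\|_S\le\|X\|_S\|Y\|_0+\|X\|_0\|Y\|_S.$$

*The same inequalities hold when the product and one factor are measured in $|\cdot|_s$. If $\|X\|_0\le1/2$, then*

$$\|(I+X)^{-1}\|_0\le2,\qquad\|(I+X)^{-1}\|_S\le1+4\|X\|_S.$$

**Proof:** We claim that

$$\omega_s(a,b)\le\max\{\omega_s(a,e)\omega_0(e,b),\ \omega_0(a,e)\omega_s(e,b)\}.$$

By (5) and symmetry we may assume $D(a,b)\le D(a,e)$. Then $U_{ab}\le U_{ae}\overline w_{ae}/\overline w_{ab}$. If $w_e\le\overline w_{ab}$, the claim follows from $V_{ab}\le V_{ae}V_{eb}$. Otherwise it follows from $V_{ae}V_{eb}=V_{ab}(w_e/\overline w_{ab})^2$.

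The product bounds follow by summation, using $V_{ab}\le V_{ae}V_{eb}$ and $1/\underline w_{ab}\le V_{ae}/\underline w_{eb}$. For the inverse, use the Neumann series and $\|X^n\|_S\le n\|X\|_S\|X\|_0^{n-1}$. □

Next we arrange the data of Theorem 2 on a forest. For $j\ge1$, let $\mathcal I_j$ consist of a root $o_j$ and a copy of the set of finite words in the letters $\pm$. The only child of $o_j$ is the empty word, and the children of a word $a$ are $a+$ and $a-$. Write $|a|$ for the length, with $|o_j|=-1$. Write $a\prec b$ if $a$ is a strict ancestor of $b$, and $a\wedge b$ for the last common ancestor.

Given $0<\beta_j\le1/2$ and $D_j\ge1$, define on $\mathcal I=\bigcup_j\mathcal I_j$

$$D(a,b)=\begin{cases}\beta_j2^{-|a\wedge b|},&a,b\in\mathcal I_j,\\ \max\{D_i,D_j\},&a\in\mathcal I_i,\ b\in\mathcal I_j,\ i\ne j.\end{cases}$$

Then (5) holds, with $w_a=\beta_j2^{-|a|}$ on $\mathcal I_j$.

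**Lemma 2** *Under the hypotheses of Theorem 2, there are $\beta_j$, $D_j$ and a bijection $a\mapsto\mu_a$ of $\mathcal I$ onto $\{1/\lambda_k^*\}$ such that (6) holds and*

$$\mu_a-\mu_b\ge w_a\quad\text{whenever $b$ is a child of $a$.}\tag{9}$$

**Proof:** For a word $a=a_1\cdots a_n$ put

$$\kappa(a)=2^n+\sum_{i:\,a_i=+}2^{i-1}.$$

We fill the trees in order. Let $\mu_{o_j}$ be the largest reciprocal not yet used. Choose $N_j$ with $\nu_{N_j}<\mu_{o_j}$, and for the words in $\mathcal I_j$ set

$$\mu_a=\nu_{k(a)},\qquad k(a)=2^j(2N_j\kappa(a)+1).$$

Distinct words receive distinct even indices. Hence infinitely many values remain unused at each stage. The root values decrease, so no word repeats the value of an earlier root. After stage $j$, the $j$ largest reciprocals have been used. The map is therefore a bijection.

Let $L_j=2^{j+2}N_j$, so that $k(a)+1\le L_j2^{|a|}$. Let $\delta_j>0$ be the distance from $\mu_{o_j}$ to all the other reciprocals. Take

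$$\beta_j=\min\Big\{\frac12,\ \frac{\delta_j}2,\ \frac{\gamma}{5^\tau L_j}\Big\},\qquad D_j=\max\Big\{1,\ \frac1{\delta_j},\ \frac{L_j^{1+\tau}}{\gamma}\Big\}.$$

Then (6) holds for every pair that contains a root.

Let $a,b$ be words in $\mathcal I_j$ with $\kappa(a)<\kappa(b)$, and put $n=|a|$, $m=|a\wedge b|$. The difference $\kappa(b)-\kappa(a)$ is a multiple of $2^m$. Hence

$$1-\frac{k(a)}{k(b)}\ge\frac23\cdot\frac{2^m}{\kappa(a)+2^m}\ge\frac{2^{m-n}}5=\frac1{5U_{ab}}.$$

By (4), $\mu_a-\mu_b\ge\gamma L_j^{-1}2^{-n}(5U_{ab})^{-\tau}$, which implies (6).

Finally, let $a\in\mathcal I_j$ and $b$ be words in different trees, with $w_a\ge w_b$. By (4),

$$|\mu_a-\mu_b|\ge\gamma(k(a)+1)^{-1-\tau}\ge w_a^{1+\tau}/D_j,$$

which again implies (6). A child has a smaller value than its parent, and $U=1$ for such a pair. This gives (9). □

## 5 The Mathematical Induction

Put $P_k=1+\|Q_k-I\|_S$ and $T_k=|E_k|_S+\epsilon_kP_k$. We will prove by induction that

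$$|c^k-\mu|\le\tfrac1{16},\qquad\|Q_k-I\|_0\le\tfrac1{10},\qquad|E_k|_0\le\epsilon_k,\tag{10}$$

while $T_k$ grows at most geometrically.

**Lemma 3** *There is an absolute constant $K\ge1$ with the following property. If $\epsilon$ is small in terms of $S,\tau,p$, and (10) holds, then step $k$ is well defined and*

$$|d^k|\le2\epsilon_k,\qquad\|Q_{k+1}-Q_k\|_0\le K\epsilon_k^{q-1},$$

$$T_{k+1}\le KT_k,\qquad|E_{k+1}|_0\le K(1+T_k)\epsilon_k^q.$$

**Proof:** We omit the index $k$ on $c,d,Q,E,F,X,J,P,T,\theta$. By (8) and Cauchy's estimates on balls of radius $1/8$, for $|d|\le1/16$,

$$|W'(c)d|_S\le8\epsilon|d|,\qquad|W(c+d)-W(c)-W'(c)d|_S\le128\epsilon|d|^2.$$

We also have $\|Q^{-1}-I\|_0\le1/9$ and $\|Q^{-1}\|_S\le4P$. Thus

$$|Jd-d|\le(2/9+10\epsilon)|d|\le|d|/2$$

for every $d$. So $J$ is invertible, and the step satisfies $|d|\le2\epsilon_k$.

Let $R=Q^{-1}\big(W(c+d)-W(c)-W'(c)d\big)Q$. By Lemma 1,

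$$|F|_0\le C\epsilon_k,\qquad|R|_0\le C\epsilon_k^2,\qquad|F|_S+|R|_S\le CT.$$

From (6) we get $\|X\|_s\le\theta^\tau|F|_s$. Since $\theta^\tau\epsilon_k=\epsilon_k^{q-1}$,

$$\|X\|_0\le C\epsilon_k^{q-1}\le\tfrac12,\qquad\epsilon_k\|X\|_S\le CT.\tag{11}$$

This proves the bound for $Q_{k+1}-Q=QX$. It also gives $\epsilon_{k+1}P_{k+1}\le CT$.

Let $F^>$ consist of the entries of $F$ with $U_{ab}>\theta$. Then $F+\Lambda X-X\Lambda=F^>$ and $Q^{-1}A(c+d)Q=\Lambda+F+R$. Therefore

$$E_{k+1}=(I+X)^{-1}B,\qquad B=F^>+R+(F+R)X.$$

Now $|F^>|_0\le\theta^{-S}|F|_S\le CT\epsilon_k^q$. Hence $|B|_0\le C(1+T)\epsilon_k^q$, which gives the bound for $|E_{k+1}|_0$.

Using $|F^>|_s\le|F|_s$ and (11) instead, we get $|B|_0\le C\epsilon_k$ and $|B|_S\le CT$. Consequently

$$|E_{k+1}|_S\le2|B|_S+(1+4\|X\|_S)|B|_0\le CT.\qquad\square$$

**Proof of Theorem 1:** Take $\epsilon\le1/64$ so small that Lemma 3 applies and, for all $k$,

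$$\sum_{i\ge k}\epsilon_i\le2\epsilon_k,\qquad K\sum_{i\ge0}\epsilon_i^{q-1}\le\frac1{10},\qquad2K^{k+1}\epsilon_k^{q-p}\le1.$$

Since $E_0=W(\mu)$, (10) holds for $k=0$, and $T_0\le1$. Lemma 3 now gives (10) and $T_k\le K^k$ for all $k$, by induction.

The iterates are real and converge at the stated rate. Moreover $Q_k$ converges in operator norm to a boundedly invertible $Q$, and $A(c^*)Q=Q\Lambda$. The columns of $Q$ are therefore a complete system of eigenvectors. They are orthogonal because $A(c^*)$ is symmetric and the $\mu_a$ are distinct. □

## 6 The Construction of the Membrane

We use the arrangement of Lemma 2. We first treat a single tree $\mathcal I_j$ and omit the index $j$.

Give $\Sigma=\{\pm1\}^{\mathbb N}$ the uniform product measure $m$ of total mass $M$. Identify a word $a$ with the cylinder of sequences that begin with it. This cylinder has measure $m_a=M2^{-|a|}$. Let $s_a$ be $\pm1$ on $a\pm$ and zero elsewhere. The Haar functions $h_a=s_a/\sqrt{m_a}$ and $h_o=1/\sqrt M$ form an orthonormal basis of $L^2(m)$. We put $m_o=M$ and write $(u,v)=\int uv\,dm$. The longest common prefix of $\sigma\ne\sigma'$ is denoted by $\sigma\wedge\sigma'$.

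Let $c\in\mathcal B$, and let $f=(f_a)$ be an auxiliary complex vector, indexed by the words, with $\sup|f_a|<1$. Define

$$t_\emptyset=\frac{c_o-c_\emptyset}M,\qquad t_{a\pm}=t_a+\frac{2(c_a-c_{a\pm})}{m_a}\pm2f_a,\tag{12}$$

$$r_a=\tfrac12e^{-t_a},\qquad y(\sigma)=\sum_{n\ge0}\sigma_{n+1}\,r_{\sigma_1\cdots\sigma_n}.$$

By (9), $\operatorname{Re}(c_a-c_b)\ge w_a/2$ when $b$ is a child of $a$. Therefore

$$|r_\emptyset|\le\eta/2,\qquad|r_{a\pm}|\le\eta|r_a|,\qquad\eta\equiv e^{2-\beta/M}.$$

We take $M$ so small that $\eta\le1/8$. Then $|y|\le\eta$, and the oscillation of $y$ on a cylinder $a$ is at most $2\eta^{|a|+1}$.

For $\sigma$ in a cylinder $g$ of length $n$, put

$$\xi_g(\sigma)=\frac{\sigma_{n+1}}{2r_g}\sum_{i>n}\sigma_{i+1}\,r_{\sigma_1\cdots\sigma_i}.$$

Then $|\xi_g|\le\eta$, and its oscillation on a cylinder $a\succ g$ is at most $2\eta^{|a|-|g|}$. With $g=\sigma\wedge\sigma'$, define

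$$Z(\sigma,\sigma')=-\log\big(1+\xi_g(\sigma)+\xi_g(\sigma')\big),$$

so that $|Z|\le3\eta$. For real $c$ and $f$, the map $y$ embeds $\Sigma$ in $\mathbb R$, and

$$-\log|y(\sigma)-y(\sigma')|=t_{\sigma\wedge\sigma'}+Z(\sigma,\sigma').\tag{13}$$

Solving (12) gives $t_g=t_g^0+\pi_g$, where the sums below run over words:

$$t^0_g=\frac{c_o}M+\sum_{a\prec g}\frac{c_a}{m_a}-\frac{c_g}{m_g},\qquad\pi_g=2\sum_{a\prec g}f_as_a(g).$$

The first part is diagonal in the Haar basis, as for hierarchical Laplacians [4].

**Lemma 4** *The kernel $t^0_{\sigma\wedge\sigma'}$ defines a bounded operator whose matrix is $\operatorname{diag}(c)$.*

**Proof:** Put $e_a=t_a^0+c_a/m_a$. Then $e_{a\pm}=e_a+c_a/m_a$, and so

$$m_ae_a-m_{a\pm}e_{a\pm}=\tfrac12m_at_a^0.$$

Since $c_a\to0$ as $|a|\to\infty$, we also have $m_ae_a\to0$. For $\sigma\in g$, the set of $\sigma'$ with $\sigma\wedge\sigma'=g$ has measure $m_g/2$. Telescoping gives

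$$\int_at^0_{\sigma\wedge\sigma'}\,dm(\sigma')=m_ae_a,\qquad\sigma\in a.$$

The integral of the absolute value is bounded uniformly in $\sigma$. Indeed, $t_g^0$ is positive for $c=\mu$, and it changes by at most $(|g|+1)\beta/M$ as $c$ moves from $\mu$ within $\mathcal B$. Thus the operator is bounded by Schur's test.

It maps $1$ to $Me_\emptyset=c_o$. The image of $s_a$ vanishes outside $a$, and on $a\pm$ it equals $\pm\frac12m_a(e_{a\pm}-t_a^0)=\pm c_a$. □

The Haar matrix of $Z$ need not decay fast enough between ancestors and descendants to give (8). We use $f$ to remove the slowly decaying part, much as a paraproduct is subtracted in the $T(1)$ theorem of David and Journé [9]. Let $Y$ be the operator with kernel $\pi_{\sigma\wedge\sigma'}+Z(\sigma,\sigma')$, and let $\operatorname{dist}$ denote distance in the tree.

**Lemma 5** *If $\eta$ is below an absolute constant, there is a holomorphic choice $f=f(c)$ on $\mathcal B$, real for real $c$, such that*

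$$|(h_a,Yh_b)|\le C\sqrt{m_am_b}\;\eta^{\operatorname{dist}(a,b)},\qquad a,b\in\mathcal I_j.\tag{14}$$

**Proof:** Let $b$ be a word, $\sigma\notin b$ and $g=\sigma\wedge b$. As $s_b$ has mean zero, the oscillation bound for $\xi_g$ gives

$$|(Zs_b)(\sigma)|\le Cm_b\,\eta^{|b|-|g|}.\tag{15}$$

On $b$ we have $|Zs_b|\le3\eta m_b$. Hence

$$|(1,Zs_b)|\le3\eta m_b^2+C\sum_{g\prec b}m_gm_b\,\eta^{|b|-|g|}\le C\eta m_b^2.$$

Define $\Psi(c,f)_b=-(1,Zs_b)/m_b^2$. The map $\Psi$ is holomorphic and is bounded by $C\eta$ in the supremum norm. For small $\eta$, Cauchy's estimate makes it a contraction in $f$ on the closed ball of radius $1/2$, uniformly in $c$. Its iterates from $0$ converge uniformly to a fixed point $f(c)$. This fixed point is holomorphic in $c$ and real for real $c$.

Now

$$\pi_{\sigma\wedge\sigma'}=\sum_af_a\big(s_a(\sigma)+s_a(\sigma')\big)1_a(\sigma)1_a(\sigma'),$$

so this kernel maps $1$ to $\sum_af_am_as_a$. The fixed point equation therefore says that

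$$(1,Yh_b)=0\quad\text{for every word }b.\tag{16}$$

This proves (14) when exactly one index is the root. The case $a=b=o$ follows from $|Z|\le3\eta$. Three cases remain.

If $a=b$ is a word, then on $a\times a$ we have $|\pi_{\sigma\wedge\sigma'}-\pi_a|\le2(|\sigma\wedge\sigma'|-|a|)$. The right side has mean $2$, and the constant $\pi_a$ contributes nothing. So $|(h_a,Yh_a)|\le Cm_a$.

If $a$ and $b$ are disjoint cylinders, let $g=a\wedge b$. Then $\pi_{\sigma\wedge\sigma'}$ is constant on $a\times b$. Both Haar functions have mean zero, so we may replace $Z$ by a mixed second difference. This difference is at most $C\eta^{|a|-|g|}\eta^{|b|-|g|}$, which gives (14).

If $a\prec b$ are words, let $\alpha$ be the value of $h_a$ on $b$. By (16), $(h_a,Yh_b)=(h_a-\alpha,Yh_b)$. The function $h_a-\alpha$ is bounded by $2/\sqrt{m_a}$ and vanishes on the child of $a$ that contains $b$. Outside $b$ we have $Yh_b=Zh_b$. Thus (15) gives

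$$|(h_a,Yh_b)|\le C\sqrt{\frac{m_b}{m_a}}\sum_{g\preceq a}m_g\,\eta^{|b|-|g|}\le C\sqrt{m_am_b}\,\eta^{|b|-|a|}.\qquad\square$$

We now put the trees together and restore the index $j$.

**Proof of Theorem 2:** Choose coordinates in which the given segment contains an interval $[0,x_0]$ of the first axis. Write

$$2\pi G(x,x')=-\log|x-x'|+\Gamma_0(x,x').$$

The function $\Gamma_0$ is real analytic. After decreasing $x_0$, its restriction to the axis extends to a bounded holomorphic function on $|z|,|z'|<x_0$.

Let $x_j=4^{-j}x_0$, and let $\Delta_j$ be the complex disc with centre $x_j$ and radius $x_j/4$. On $\Delta_i\times\Delta_j$ define

$$\Gamma(z,z')=\begin{cases}\Gamma_0(z,z'),&i=j,\\ \Gamma_0(z,z')-\log(z-z'),&i<j,\end{cases}$$

and extend it symmetrically to $i>j$. This function is holomorphic and is bounded by a constant times $ij$.

Fix $S>\tau$ and $p$ as in Theorem 1. Take each $M_j$ so small that Lemma 5 applies and $\eta_j\le\min\{x_j/8,2^{-S-4}\}$. Use $f=f(c)$, and send $\sigma\in\Sigma_j$ to $x_j+y_j(\sigma)$. Let $\Gamma_{ab}(c)$ be the Haar matrix of $\Gamma$ evaluated at these points.

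Take a first difference in each variable whose index is a word. Cauchy's estimates and the oscillation bound for $y_j$ give

$$|\Gamma_{ab}(c)|\le C_iC_j\sqrt{M_iM_j}\;\eta_i^{|a|+1}\eta_j^{|b|+1},\qquad a\in\mathcal I_i,\ b\in\mathcal I_j.\tag{17}$$

The constants $C_j$ do not depend on $c$ or on the numbers $M_i$.

Let $W(c)$ be the sum of $[\Gamma_{ab}(c)]$ and the block diagonal matrix formed by the $Y_j$. Its entries are holomorphic, and it is real symmetric for real $c$. The weight in $|\cdot|_S$ is $D(a,b)^S/\underline w_{ab}^{S+1}$.

Within $\mathcal I_j$, if $\operatorname{dist}(a,b)=n$, then

$$D(a,b)/\underline w_{ab}\le2^n,\qquad\sqrt{m_am_b}/\underline w_{ab}\le2^nM_j/\beta_j.$$

At most $3^n$ vertices lie at distance $n$ from a given one. So (14) gives $|Y_j|_S\le CM_j/\beta_j$.

By (17), the weighted entries of $[\Gamma_{ab}]$ are at most $z_az_b$, where

$$z_a=C_jD_j^S\,w_a^{-S-1}\sqrt{M_j}\,\eta_j^{|a|+1},\qquad a\in\mathcal I_j.$$

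Since $\eta_j\le2^{-S-4}$, the sum of $z_a$ over $\mathcal I_j$ is at most $C_j'\sqrt{M_j}$, with $C_j'$ independent of the $M_i$. Altogether,

$$|W(c)|_S\le C\sup_j\frac{M_j}{\beta_j}+\Big(\sum_jC_j'\sqrt{M_j}\Big)^2.$$

Choose the $M_j$ so that the right side is at most $\epsilon_*$ and $\sum j^2M_j$ is as small as we wish. Theorem 1 then gives a real vector $c^*$.

For $c=c^*$, let $\rho$ be $2\pi$ times the sum of the images of the measures on the $\Sigma_j$. The kernel of each $Y_j$ has Schur bound $CM_j$, and $\Gamma$ is a Hilbert–Schmidt kernel. By (13) and Lemma 4, $G_\rho$ is bounded and is unitarily equivalent to $\operatorname{diag}(c^*)+W(c^*)$.

By Theorem 1, it has a complete orthogonal system of eigenvectors, with the simple eigenvalues $1/\lambda_k^*$. These tend to zero, so $G_\rho$ is compact. Hence $\rho$ is a mass and solves (2). □

As $S$ is arbitrary here, the masses $M_j$ can be chosen to make the iteration converge with R-order at least $p$, for any given $p<2$.

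## 7 Clustered Eigenvalues

The obstruction in Theorem 3 comes from a bound on multiplicities. Such bounds go back to Cheng [6], and Kokarev [15] proved them for a class of absolutely continuous measures. We need one for every mass.

We divide by a positive solution and use a quasiconformal-type factorization, an idea of Nadirashvili (see [16]). The factorization is the following theorem [2, §20.4].

*Let $B$ be a disc and let $F\in W^{1,1}_{\rm loc}(B,\mathbb C)$ have locally integrable Jacobian $J_F$. Suppose that $|DF|^2\le\mathcal KJ_F$ almost everywhere, where $\mathcal K\ge1$ and $e^{\alpha\mathcal K}\in L^1(B)$ for some $\alpha>0$. Then $F=\Phi\circ\chi$ almost everywhere, with $\chi$ an orientation-preserving homeomorphism and $\Phi$ holomorphic.*

**Lemma 6** *Let $\rho$ be a mass, and let $\lambda$ be an eigenvalue with exactly $k-1$ eigenvalues below it, counted with multiplicity. Then $\lambda$ has multiplicity at most $2k$.*

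**Proof:** Let $\mathcal E$ be the eigenspace, and put $\mathfrak q(u,v)=\langle u,v\rangle-\lambda\int uv\,d\rho$.

*Local structure.* By compactness of $A(\rho)$, each point is the centre of a disc $B\Subset\Omega$ such that $\mathfrak q$ is coercive on $H_0^1(B)$. Let $\psi\in H_0^1(B)$ solve $\mathfrak q(\psi,\zeta)=\lambda\int\zeta\,d\rho$ for all $\zeta\in H^1_0(B)$. Testing with its negative part shows that $\psi\ge0$. So $\varphi=1+\psi\ge1$ solves $-\Delta\varphi=\lambda\varphi\rho$ in $B$. By Trudinger's inequality, $e^{\alpha\varphi^2}\in L^1(B)$ for some $\alpha>0$.

Let $u\in\mathcal E$ and $\zeta\in C_c^\infty(B)$. Test the equations for $u$ and $\varphi$ with $\zeta\varphi$ and $\zeta u$, and subtract. We find that $\varphi\nabla u-u\nabla\varphi\in L^{3/2}(B)$ has zero divergence. Its rotation through $+\pi/2$ is therefore a gradient $\nabla\tilde v$. Put $v=u/\varphi$ and $F_u=v+i\tilde v$. Then

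$$J_{F_u}=\Big|\nabla u-u\frac{\nabla\varphi}\varphi\Big|^2,\qquad|DF_u|^2=\varphi^2J_{F_u}.$$

Testing $-\Delta\varphi\ge0$ with $\zeta^2/\varphi$ gives $\int\zeta^2|\nabla\varphi|^2/\varphi^2\le4\int|\nabla\zeta|^2$. This extends to $\zeta\in H^1_0(B)$, and so $J_{F_u}$ is locally integrable.

Thus $F_u=\Phi\circ\chi$, and $v$ is a harmonic function composed with a homeomorphism. We normalize $\tilde v$ to vanish at the centre $z_0$ of $B$. Then $u\mapsto F_u$ is real linear.

Since $\Omega$ is connected, a nonzero $u\in\mathcal E$ cannot vanish on a nonempty open set. Moreover $v$ takes both signs near each of its zeros. So $\{\pm v>0\}$ is the set of points of $B$ near which $\pm u>0$ almost everywhere. These sets agree on overlapping discs and define two open subsets of $\Omega$. We call their components the nodal domains of $u$.

*A nonzero $u\in\mathcal E$ has at most $k$ nodal domains.* Let $O$ be one of them. In each disc, $v$ is continuous and vanishes on $\partial O$, so $v1_O$ has weak gradient $1_O\nabla v$. Hence $u_O=u1_O$ has weak gradient $1_O\nabla u$. It has one sign and $|u_O|\le|u|$, so it belongs to $H$.

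If two functions in $H$ have product zero almost everywhere, their product also vanishes quasi-everywhere. They are then $\mathfrak q$-orthogonal. Thus $\mathfrak q(u_O,u_O)=\mathfrak q(u_O,u)=0$, and $\mathfrak q$ vanishes on the span of the $u_O$.

Suppose there were $k+1$ nodal domains. Some nonzero combination of $k$ of the $u_O$ would be orthogonal to the first $k-1$ eigenfunctions, and would therefore lie in $\mathcal E$. It would vanish on the remaining domain, which is impossible.

*Conclusion.* Suppose that $\dim\mathcal E>2k$, and fix a disc $B$ as above. For any $k$ distinct points of $B$, there is a unit vector $u\in\mathcal E$ such that $F_u$ vanishes at all of them. Let the points tend to $z_0$, and pass to a limit $u$ in the unit sphere of $\mathcal E$. The maps converge locally uniformly.

None of these maps is constant, so their zeros are isolated and have positive degree. By comparing winding numbers on a small circle, $F_u$ has a zero of degree $L\ge k$ at $z_0$. In suitable continuous coordinates $v=\operatorname{Re}z^L$. Hence $z_0$ is surrounded by $2L$ sectors of alternating sign.

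Group the sectors according to their nodal domains, and let $n$ be the number of groups. Represent the sectors by $2L$ points on a circle. By the Jordan curve theorem, different groups do not cross. Their convex hulls therefore leave $2L+1-n$ regions of the disc. Adjacent points lie in different groups, so each region touches at least two of the $2L$ arcs. Thus $2L+1-n\le L$, and $n\ge k+1$. This is a contradiction. □

The next lemma lets us pass from tight clusters to multiple eigenvalues.

**Lemma 7** *Let $\rho_n$ be masses whose spectra lie in $\mathcal X$ and converge to $(\lambda_k)\in\mathcal X$. Suppose that $\rho_n(K)\ge\delta>0$ for a fixed compact set $K\subset\Omega$. Then there is a mass all of whose eigenvalues belong to $\{\lambda_1,\lambda_2,\dots\}$.*

**Proof:** We have $\|A(\rho_n)\|\le4$, so $\rho_n(K')\le4\operatorname{cap}(K')$ for compact $K'\subset\Omega$. Along a subsequence, $\rho_n$ converges vaguely to a measure $\rho$ with $\rho(K)\ge\delta$. By (1), $A(\rho_n)\to A(\rho)$ weakly.

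For every $k$, each $A(\rho_n)$ is an operator of rank $k$ plus one of norm at most $4/k$. The weak limit has such a decomposition with rank at most $k$. So $A(\rho)$ is compact and $\rho$ is a mass.

We show that the convergence is strong. For $u\in C_c^\infty(\Omega)$,

$$\|A(\rho_n)u\|^2=\iint G(x,x')u(x)u(x')\,d\rho_n(x)\,d\rho_n(x').\tag{18}$$

Cut $\operatorname{supp}u$ into disjoint pieces $B_i$ by a square grid of side $2r$. The indicators of these pieces are orthogonal in $L^2(\rho_n)$. Also $G_{\rho_n}$ is a positive operator of trace at most $4k$ plus one of norm at most $4/k$. Hence

$$\sum_i\iint_{B_i\times B_i}G\,d\rho_n\,d\rho_n\le4k\max_i\rho_n(B_i)+\frac4k\rho_n(\operatorname{supp}u).$$

By the capacity bound, the right side is small uniformly in $n$ if we first take $k$ large and then $r$ small. The same holds for $\rho$.

Any two points at distance less than $r$ lie in one square of one of four shifted grids. So a small neighbourhood of the diagonal contributes uniformly little to (18). Away from the diagonal $G$ is continuous. It follows that $\|A(\rho_n)u\|\to\|A(\rho)u\|$, which proves strong convergence.

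Every eigenvalue of $A(\rho)$ is therefore a limit of points of the spectra of the $A(\rho_n)$. Since $\lambda_k(\rho_n)\ge k/4$, a nonzero limit equals $1/\lambda_k$ for some $k$. □

**Proof of Theorem 3:** Let $(\lambda_k)\in\mathcal X$ and $0<\delta<1$. The sequence $(1-\delta)\lambda_k+\delta k$ lies in $\mathcal X$ and has gaps at least $\delta$. It is a spectrum by Theorem 2. This proves density, and it also shows that the closed sets $\{\lambda_k=\lambda_{k+1}\}$ are nowhere dense.

For any mass, let $n_j$ be the total multiplicity of its first $j$ distinct eigenvalues. Lemma 6 gives $n_{j+1}+1\le3(n_j+1)$. By (3), the $j$th distinct eigenvalue is $O(3^j)$. Hence no mass has all but finitely many of its eigenvalues among the powers of $4$.

Let $K_1\subset K_2\subset\cdots$ be compact sets exhausting $\Omega$. Let $\mathcal X_n$ be the closure of the set of those spectra in $\mathcal X$ that belong to masses with $\rho(K_n)\ge1/n$. By Lemma 7 and the previous paragraph, $\mathcal X_n$ contains no sequence with $\lambda_k=4^{\lfloor\log_4k\rfloor}$ for all large $k$.

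Such sequences are dense in $\mathcal X$: keep the terms with $k<4^N$ and replace the rest. So each $\mathcal X_n$ is nowhere dense. Their union contains every spectrum in $\mathcal X$. The last assertion follows from Baire's theorem. □

## 8 Concluding Remarks

Linear growth is the only restriction on the spectrum of a membrane if a uniformly small relative error is allowed. Exact solvability also depends on the spacing. It holds for distinct data with a subsequence satisfying (4), and it can fail for clustered data of linear growth. We have not found a condition that is both necessary and sufficient for exact solvability.

Our masses live on Cantor sets, and we do not know when (2) can be solved by an integrable density. Theorem 2 does not cover multiple eigenvalues, where Lemma 6 imposes a further restriction. Finally, the iteration in §6 acts on infinite vectors, and we have not studied the cost of its finite truncations.

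## References

[1] K. Aishima, *A Quadratically Convergent Algorithm Based on Matrix Equations for Inverse Eigenvalue Problems*, Linear Algebra Appl., 542(2018), 310–333.

[2] K. Astala, T. Iwaniec and G. Martin, *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*, Princeton University Press, Princeton, 2009.

[3] J. Behrndt and A. Khrabustovskyi, *Construction of Self-Adjoint Differential Operators with Prescribed Spectral Properties*, arXiv:1911.04781.

[4] A. Bendikov and P. Krupski, *On the Spectrum of the Hierarchical Laplacian*, Potential Anal., 41(2014), 1247–1266.

[5] R. H. Chan, S. F. Xu and H. M. Zhou, *The Convergence Rate of a Quasi-Newton Method for the Inverse Eigenvalue Problem*, manuscript dated August 26, 2001; see also SIAM J. Numer. Anal., 36(1999), 436–441.

[6] S. Y. Cheng, *Eigenfunctions and Nodal Sets*, Comment. Math. Helv., 51(1976), 43–55.

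[7] Y. Colin de Verdière, *Construction de laplaciens dont une partie finie du spectre est donnée*, Ann. Sci. École Norm. Sup., 20(1987), 599–615.

[8] W. Craig, *Pure Point Spectrum for Discrete Almost Periodic Schrödinger Operators*, Comm. Math. Phys., 88(1983), 113–131.

[9] G. David and J.-L. Journé, *A Boundedness Criterion for Generalized Calderón–Zygmund Operators*, Ann. of Math., 120(1984), 371–397.

[10] J. Eckhardt, *Two Inverse Spectral Problems for a Class of Singular Krein Strings*, arXiv:1203.2271.

[11] S. Friedland, J. Nocedal and M. L. Overton, *The Formulation and Analysis of Numerical Methods for Inverse Eigenvalue Problems*, SIAM J. Numer. Anal., 24(1987), 634–667.

[12] M. Fukushima, Y. Oshima and M. Takeda, *Dirichlet Forms and Symmetric Markov Processes*, 2nd Ed., de Gruyter, Berlin, 2011.

[13] R. Knobel and J. R. McLaughlin, *A Reconstruction Method for a Two-Dimensional Inverse Eigenvalue Problem*, Z. Angew. Math. Phys., 45(1994), 794–826.

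[14] G. Kokarev, *Variational Aspects of Laplace Eigenvalues on Riemannian Surfaces*, Adv. Math., 258(2014), 191–239.

[15] G. Kokarev, *On Multiplicity Bounds for Schrödinger Eigenvalues on Riemannian Surfaces*, Anal. PDE, 7(2014), 1397–1420.

[16] F. Nazarov, L. Polterovich and M. Sodin, *Sign and Area in Nodal Geometry of Laplace Eigenfunctions*, Amer. J. Math., 127(2005), 879–910.

[17] J. Pöschel, *Examples of Discrete Schrödinger Operators with Pure Point Spectrum*, Comm. Math. Phys., 88(1983), 447–463.

[18] Y. Shi, *Localization for Almost-Periodic Operators with Power-Law Long-Range Hopping: A Nash–Moser Iteration Type Reducibility Approach*, Comm. Math. Phys., 402(2023), 1765–1806.
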